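\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{OpenProblem}{Open Problem}

\newcommand{\Xc}{\mathcal X}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ic}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ind}{\mathbf 1}

\title{Pointwise regret rates for sequential prediction\\ under log-loss with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction under log-loss when the side information is i.i.d.\ with an unknown law and a binary outcome has one of two unknown biases, selected by an unknown function from a class $\Gc$. Earlier work bounds the worst-case regret for classes of finite VC dimension. We classify the growth of the expected regret on fixed sources, for every Borel-parametrized class on a Polish space that contains a nonconstant function. If the restriction of $\Gc$ to each countable set is a countable union of VC classes, then one predictor has regret $O(\log n)$ on every source, with a constant that depends on the source. Otherwise no sublinear rate holds for all sources. In that case every predictor also exceeds any given rate $o(\sqrt n)$ at all large $n$ on some source, and the exponent $1/2$ is sharp. If the law of the side information is known, or the side information is available noncausally, the best coefficient of $\log n$ is exactly $1+\alpha$, where $\alpha$ is a version of the VC density that is stable under countable unions. Without such help the coefficient lies between order $D/\log D$ and order $D$, where $D$ is the corresponding version of the VC dimension, and both orders occur. Computational cost is not considered.
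\end{abstract}

\section{Introduction}\label{sec:intro}

We work in the prediction model introduced by Fogel and Feder~\cite{FF} and analyzed by Bhatt and Kim~\cite{BK}. The side information takes values in a Polish space $\Xc$, and $\Gc$ is a class of functions from $\Xc$ to $\{0,1\}$. A \emph{hypothesis} is a triple $f=(g,\theta_0,\theta_1)\in\Gc\times[0,1]^2$, and a \emph{source} is a pair $(P_X,f)$. A source emits i.i.d.\ pairs $(X_i,Y_i)$ with
\[
X_i\sim P_X,\qquad p_f(1\mid x)=\mathbb P(Y_i=1\mid X_i=x)=\theta_{g(x)} .
\]
A \emph{predictor} $q$ assigns a probability $q(y_i\mid x^i,y^{i-1})$ to each outcome in turn. It knows $\Gc$, but not $P_X$, $f$ or the horizon. Its regret is
\[
R_{n,P_X}(q,f)=\E\sum_{i=1}^n\log\frac{p_f(Y_i\mid X_i)}{q(Y_i\mid X^i,Y^{i-1})}.
\]

Two assumptions are in force throughout. The class contains a nonconstant function. It is also \emph{Borel-parametrized}: $\Gc=\{g_\omega:\omega\in\Omega\}$ for a Polish space $\Omega$ and a Borel map $(\omega,x)\mapsto g_\omega(x)$. Predictors are required to be universally measurable. The VC dimension of $\Gc$ may be infinite.

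Work on this model has concentrated on the minimax regret of classes with finite VC dimension $d$. Bhatt and Kim proved an upper bound of order $\sqrt{dn}\log n$ and a lower bound of about $d+\log n$, and they raised the question of the correct dependence on $d$. The upper bound was lowered to $O(d\log^2n)$ in~\cite{WHGS} (see also~\cite{BFR}), and recently to $O(d\log n)$ by Wu and Szpankowski~\cite{WS}. For large $n$ this is tight for the worst class of dimension $d$. It does not identify the coefficient of $\log n$ for a given class. It also gives nothing for classes such as polynomial threshold functions of unbounded degree, whose minimax regret is linear.

Universal compression has a second standard of performance, in which the source is fixed and $n$ grows~\cite{Davisson}. Rissanen's theorem~\cite{Rissanen}, that each parameter costs $\frac12\log n$ bits, is of this kind. So is the theorem of Shields~\cite{Shields} that ergodic sources admit no common redundancy rate. We ask both questions in the presence of side information. Which classes admit a rate that holds on every source? And which quantity takes the place of the number of parameters?

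The closest earlier work is the theory of universal learning of Bousquet, Hanneke, Moran, van Handel and Yehudayoff~\cite{BHMHY}. They show that optimal learning curves for the 0--1 loss are exponential, of order $1/n$, or arbitrarily slow, according to which infinite trees the class shatters. The constant in the rate $1/n$ is studied in~\cite{BHMST}. In that theory the target need only be a limit of members of the class. Here it belongs to the class, and the dividing lines are different. For example, the finite subsets of $\N$ fall in their slowest category and in our fastest. We adapt their use of ordinal ranks to trees whose \emph{infinite} branches must be realized.

Countable decompositions are familiar from nonuniform learning. Countable unions of VC classes characterize the model of Benedek and Itai~\cite{BI}, and countable unions of Littlestone classes characterize its online analogue~\cite{Lu}. For a fixed $P_X$, a countability condition characterizes prediction with finitely many errors~\cite{WSan}. Our conditions are imposed only on restrictions to countable sets, which is a strictly weaker requirement than a decomposition of $\Gc$ itself.

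\subsection{Main Results}\label{subsec:main}

A \emph{trace} of $\Gc$ is its restriction to a countable subset of $\Xc$. The \emph{VC density} of a class is $\limsup_m\log\Pi(m)/\log m$, where $\Pi(m)$ is the largest number of patterns that the class induces on at most $m$ points. We call $\Gc$ \emph{locally $\sigma$-VC} if every trace is a countable union of classes of finite VC dimension. With $\inf\emptyset=\infty$, define
\begin{align*}
D(\Gc)&=\inf\{d\ge0:\text{every trace is a countable union of classes of VC dimension}\le d\},\\
\alpha(\Gc)&=\inf\{a\ge0:\text{every trace is a countable union of classes of VC density}\le a\}.
\end{align*}
The Sauer--Shelah lemma gives $\alpha(\Gc)\le D(\Gc)\le\mathrm{VCdim}(\Gc)$.

As in~\cite{BK}, we also consider predictors with extra information. A \emph{noncausal} predictor is a sequence of conditional pmfs $q_n(y^n\mid x^n)$, one for each horizon, with regret $\E\log\frac{p_f(Y^n\mid X^n)}{q_n(Y^n\mid X^n)}$. An \emph{informed} predictor is noncausal and may also depend on $P_X$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the source.

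\begin{theorem}\label{thm:tri}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] Every trace of $\Gc$ is countable. Then some predictor has regret at most $\log n+O(1)$ on every source.
\item[(ii)] $\Gc$ is locally $\sigma$-VC and has an uncountable trace. Then some predictor has regret $O(\log n)$ on every source. There is a $P_X$ for which every informed predictor has $\limsup_n R_{n,P_X}(q,f)/\log n\ge2$ for some $f$.
\item[(iii)] $\Gc$ is not locally $\sigma$-VC. Then some predictor has regret $o(n)$ on every source, but:
\begin{enumerate}
\item[(a)] for every $\rho(n)=o(n)$ there is a $P_X$ for which every informed predictor has, for some $f$, regret at least $\rho(n)$ at infinitely many $n$;
\item[(b)] for every $\rho(n)=o(\sqrt n)$, every predictor has, on some source, regret at least $\rho(n)$ at all large $n$.
\end{enumerate}
\end{enumerate}
Statement (b) is sharp: some class of kind (iii) has a predictor with $\liminf_nR_{n,P_X}(q,f)/\sqrt n=0$ on every source.
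\end{theorem}

Thus a guarantee as weak as $O(n/\log\log n)$ on every source can always be improved to $O(\log n)$. So can a guarantee of $n^{0.49}$ that holds only along a subsequence depending on the source. No class has optimal rate $\sqrt n$ or $\log^2n$.

Countable classes are of kind (i). Polynomial threshold functions of unbounded degree are of kind (ii). Compact convex sets in the plane are of kind (iii), because they realize every subset of a strictly monotone sequence of points on a circular arc. An example from~\cite{BHMHY} shows why traces are needed. Let $\Xc$ consist of the finite subsets of $\mathbb R$, and let $g_\omega(x)=\ind\{\omega\in x\}$ for $\omega\in\mathbb R$. This class is of kind (i). Yet each of its infinite subclasses has infinite VC dimension, so it is not a countable union of VC classes.

We turn to the coefficient of $\log n$. Let
\[
\kappa(\Gc)=\inf_q\ \sup_{P_X,f}\ \limsup_{n\to\infty}\frac{R_{n,P_X}(q,f)}{\log n}.
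\]
Define $\kappa_{\mathrm{nc}}$ in the same way for noncausal predictors, and $\kappa_{\mathrm{kn}}$ for causal predictors that may depend on $P_X$.

\begin{theorem}\label{thm:exact}
$\kappa_{\mathrm{nc}}(\Gc)=\kappa_{\mathrm{kn}}(\Gc)=1+\alpha(\Gc)$.
\end{theorem}

The two biases cost $\frac12\log n$ each, and the unknown function costs $\alpha(\Gc)\log n$. This result builds on two known connections: that between VC density and metric entropy~\cite{Dudley,Assouad}, and that between packing dimension and sequential betting~\cite{AHLM}.

When $P_X$ is unknown, the relevant parameter is $D$. Put $\psi(0)=0$, $\psi(\infty)=\infty$ and
\[
\psi(d)=\sup_{r>0}\frac{dr}{(d+r)\log(1+r)} .
\]
Since $r/\log(1+r)$ increases, $\psi(d)\le d/\log(1+d)$. Taking $r=d\log d$ shows that $\psi(d)\sim d/\log d$.

\begin{theorem}\label{thm:unknown}
We have
\[
\max\{1+\alpha(\Gc),\ \psi(D(\Gc))\}\le\kappa(\Gc)\le1+6D(\Gc).
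\]
For every $d\ge1$ there are two classes with $\alpha=1$ and $D=\mathrm{VCdim}=d$, one with $\kappa\le\psi(d)+7$ and one with $\kappa\ge d/4$.
\end{theorem}

In particular, $\kappa$ is finite exactly when $D$ is. The two classes show that no function of $\alpha$, $D$ and the VC dimension can close the logarithmic gap. The second also shows that not knowing $P_X$ can raise the coefficient from $2$ to order $d$. The constant $6$ comes from the cube weights of~\cite{WS}, which we use as a subroutine.

Bhatt and Kim obtained logarithmic regret for halfspaces and rectangles under the uniform law by mixing over a fixed prior, and they asked for which other laws this works. No prior on these classes works for all laws.

\begin{theorem}\label{thm:prior}
Let $\Gc$ be uncountable and of finite VC dimension. For every prior on $\Omega\times[0,1]^2$ and every $\rho(n)=o(n)$, there is a source on which the Bayes mixture has regret at least $\rho(n)$ at infinitely many $n$. If instead $\Gc$ is countable, some prior gives regret at most $\log n+O(1)$ on every source.
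\end{theorem}

\begin{OpenProblem}
Find a combinatorial parameter that determines $\kappa(\Gc)$ up to a universal constant factor.
\end{OpenProblem}

\subsection{Organization and Notation}

Section~\ref{sec:prelim} relates countable decompositions to trees and contains the main reduction. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Sections~\ref{sec:pf1}--\ref{sec:pf4} deduce the theorems. The lemmas are proved in the Appendix.

\underline{Notation:} We write $\log$ for the binary logarithm and $\ln$ for the natural one, and $g(x^n)=(g(x_1),\dots,g(x_n))$. A tuple of points is identified with its set of entries when convenient.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Coding the State Sequence}

Call $g(X_i)$ the \emph{state} at time $i$. States are not observed, but it is enough to code them well. Let $Q(v^n\mid x^n)$ be a probability assignment on state sequences, and set
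\[
L_n(Q)=\E\log\frac1{Q(g(X^n)\mid X^n)} .
\]
We call $Q$ causal if it is a product of pmfs $Q(v_i\mid x^i,v^{i-1})$ that do not depend on $n$. Let $q_\KT(y^n\mid v^n)$ be the Krichevsky--Trofimov assignment~\cite{KT}, run separately on the rounds with $v_i=0$ and on those with $v_i=1$.

\begin{lemma}\label{lem:kt}
The mixture $q(y^n\mid x^n)=\sum_{v^n}Q(v^n\mid x^n)\,q_\KT(y^n\mid v^n)$ is causal if $Q$ is, and
\[
R_{n,P_X}(q,f)\le L_n(Q)+\log n+2 .
\]
Changing one entry of $v^n$ changes $\log q_\KT(y^n\mid v^n)$ by at most $\log(2n)$.
\end{lemma}

\subsection{When the VC Dimension is Finite}

A \emph{sample} is a pair $(S,v)$ with $S\subseteq\Xc$ finite and $v\in\{0,1\}^S$. A family $\Hc$ of samples is \emph{hereditary} if it is closed under restriction to subsets. Its VC dimension is the largest size of a set $S$ such that $(S,v)\in\Hc$ for all $v$. We say that $\Hc$ \emph{supports} $(P_X,g)$ if, for every $n$, the points $X^n$ labeled by $g$ form a sample in $\Hc$ almost surely.

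The next lemma is due to Wu and Szpankowski~\cite{WS} when $\Hc$ comes from a class of functions. We repeat their argument in the Appendix to show that heredity is enough.

\begin{lemma}\label{lem:cube}
Each hereditary family $\Hc$ with universally measurable membership defines a causal assignment $Q_\Hc$, whose $t$-th factor depends only on the past states and on which labelings of $x^t$ belong to $\Hc$. If $\Hc$ has VC dimension at most $d$ and supports $(P_X,g)$, then $L_n(Q_\Hc)\le6d\log(en)$.
\end{lemma}

\subsection{Trees and Countable Decompositions}

A \emph{split} is a pair $(S,V)$, where $S\subseteq\Xc$ is finite and nonempty and $\emptyset\ne V\subseteq\{0,1\}^S$. In a \emph{tree}, every node carries a split $(S,V)$ and has one child for each $v\in V$. The root has depth $1$. An infinite branch determines samples $(S_k,v_k)_{k\ge1}$, and $g$ \emph{realizes} the branch if $g|_{S_k}=v_k$ for all $k$. A tree is \emph{realized} if each of its infinite branches is realized by some $g\in\Gc$.

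A \emph{type} specifies which splits are admissible at each depth. We use three kinds:
\begin{center}
\begin{tabular}{ll}
type & $(S,V)$ is admissible at depth $k$ if\\\hline
width $d$ & $|S|=d$ and $V=\{0,1\}^S$\\
width $\infty$ & $|S|\ge k$ and $V=\{0,1\}^S$\\
exponent $a>0$ & $|S|\ge k$ and $|V|\ge|S|^a$
\end{tabular}
\end{center}
A tree has a given type if the split at each node is admissible at the depth of that node. A split that is admissible at one depth is admissible at all smaller depths. We may therefore \emph{thin} a tree: choose any node as the new root, and recursively replace each child of a chosen node by any node at or below that child. Thinning preserves the type, and it keeps a realized tree realized.

Fix a type. A family of samples is \emph{$k$-small} if there is no split $(S,V)$, admissible at depth $k$, such that the family contains $(S,v)$ for every $v\in V$. A class of functions is \emph{small} if the family of its finite restrictions is $k$-small for some $k$.

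\begin{lemma}\label{lem:dich}
For each type, $\Gc$ has no realized tree of that type if and only if every trace of $\Gc$ is a countable union of small classes.
\end{lemma}

For width $d$, small means VC dimension less than $d$. For width $\infty$, it means finite VC dimension. For exponent $a$, a class of density less than $a$ is small, and a small class has density at most $a$. Hence:
\begin{enumerate}
\item[(T1)] A realized tree of finite width $d\ge1$ exists if and only if $d\le D(\Gc)$.
\item[(T2)] A realized tree of width $\infty$ exists if and only if $\Gc$ is not locally $\sigma$-VC.
\item[(T3)] A realized tree of exponent $a$ exists if $0<a<\alpha(\Gc)$, and does not exist if $a>\alpha(\Gc)$.
\end{enumerate}

The decomposition in Lemma~\ref{lem:dich} varies with the trace, so a predictor cannot simply mix over its pieces. The following lemma supplies a substitute. A finite block of side information, together with a guess from a countable list, yields a small family that contains all later samples.

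\begin{lemma}\label{lem:local}
Suppose that $\Gc$ has no realized tree of a given type. Then there is a countable set of indices $h$, each with integers $k_h,\ell_h\ge1$ and hereditary families $\Hc_h(z)$ for $z\in\Xc^{\ell_h}$, with the following properties.
\begin{enumerate}
\item Membership of a sample in $\Hc_h(z)$ is universally measurable, jointly in $z$ and the sample.
\item For every $P_X$ and $g\in\Gc$ there are an index $h$ and a set $Z\subseteq\Xc^{\ell_h}$ with $P_X^{\ell_h}(Z)>0$ such that, for all $z\in Z$, the family $\Hc_h(z)$ is $k_h$-small and supports $(P_X,g)$.
\end{enumerate}
\end{lemma}

\section{Logarithmic upper bounds}\label{sec:upper}

Each construction starts from Lemma~\ref{lem:local}. Fix positive weights $w_h$ with sum one.

\subsection{When $P_X$ is Unknown}

For an index $h$ and an integer $J\ge1$, define $Q_{h,J}$ as follows. In the first $J\ell_h$ rounds it assigns probability $1/2$ to each state. It then takes $z$ to be the $J$-th block of $\ell_h$ points, and runs $Q_{\Hc_h(z)}$ on the remaining rounds. Let
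\begin{equation}\label{eq:mix}
Q^*=\sum_h\sum_{J\ge1}w_h2^{-J}Q_{h,J}.
\end{equation}

\begin{lemma}\label{lem:unknown}
If $\Gc$ has no realized tree of width $d+1$, then $Q^*$, built for that type, satisfies $L_n(Q^*)\le6d\log n+O(1)$ on every source. If $\Gc$ has no realized tree of width $\infty$, then the corresponding $Q^*$ satisfies $L_n(Q^*)=O(\log n)$ on every source.
\end{lemma}

\subsection{Noncausal Side Information}

\begin{lemma}\label{lem:nc}
If $a>\alpha(\Gc)$, some noncausal $Q$ has $L_n(Q)\le a\log n+O(1)$ on every source.
\end{lemma}

\subsection{When $P_X$ is Known}

\begin{lemma}\label{lem:known}
Let $a>\alpha(\Gc)$ and fix $P_X$. Then $\Gc$ is a countable union of classes, each of which has $\epsilon$-covers in $L^1(P_X)$ of size at most $\epsilon^{-a-o(1)}$ as $\epsilon\to0$. Some Bayes mixture, depending on $P_X$, has regret at most $(1+a+o(1))\log n$ for every $f$.
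\end{lemma}

\begin{remark}[Halfspaces and rectangles]
Homogeneous halfspaces in $\mathbb R^d$, $d\ge2$, have $\alpha=d-1$, and rectangles in $[0,1]^d$ have $\alpha=2d$. Their growth functions give the upper bounds. For the lower bounds, take $P_X$ uniform. On an open set of parameters, the $L^1(P_X)$ distance is at least a constant times the distance between parameters. If $\alpha$ were less than the number of parameters, Lemma~\ref{lem:known} would cover this open set by countably many null sets.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{A Distribution Spread Over the Tree}

The first bounds use one law $P_X$ that gives mass to every node of a tree. They hold even if the predictor knows this law. The proof follows the strong converses of Rissanen~\cite{Rissanen} and of Merhav and Feder~\cite{MF}.

\begin{lemma}\label{lem:spread}
\leavevmode
\begin{enumerate}
\item Suppose that $a=0$, or that $\Gc$ has a realized tree of exponent $a$. Then there is a $P_X$ for which every informed predictor has $\limsup_nR_{n,P_X}(q,f)/\log n\ge1+a$ for some $f$.
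\item Suppose that $\Gc$ has a realized tree of width $\infty$, and let $\rho(n)=o(n)$. Then there is a $P_X$ for which every informed predictor has, for some $f$, $R_{n,P_X}(q,f)\ge\rho(n)$ infinitely often.
\end{enumerate}
\end{lemma}

\subsection{A Distribution That Depends on the Target}

When $P_X$ is unknown, it can be concentrated on the true branch, as in~\cite{BHMHY}. A point far down the branch may then reveal the labels above it. We describe this leakage by a partial order.

Let $(\Sigma,\prec)$ be a countable partially ordered set of \emph{sites}, each with finitely many predecessors. We say that $\Gc$ \emph{carries} $\Sigma$ if there are points $x_\sigma(b)\in\Xc$, for $\sigma\in\Sigma$ and $b\in\{0,1\}^\Sigma$, such that
\begin{itemize}
\item $x_\sigma(b)$ depends on $b$ only through $b_{\prec\sigma}=(b_\tau)_{\tau\prec\sigma}$, and
\item for each $b$, some $g\in\Gc$ satisfies $g(x_\sigma(b))=b_\sigma$ for all $\sigma$.
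\end{itemize}
For nonnegative weights $\pi$ on $\Sigma$ with sum at most one, put
\[
\bar\pi_\sigma=\sum_{\tau\succeq\sigma}\pi_\tau,\qquad
\Phi_n(\pi)=\sum_{\sigma}\pi_\sigma\sum_{t=0}^{n-1}(1-\bar\pi_\sigma)^t .
\]
We will use the elementary bounds
\begin{equation}\label{eq:geom}
\tfrac12\min\{n,1/u\}\le\sum_{t=0}^{n-1}(1-u)^t=\frac{1-(1-u)^n}{u}\le\min\{n,1/u\},\qquad0<u\le1 .
\end{equation}

\begin{lemma}\label{lem:fresh}
Let $\Gc$ carry $\Sigma$, and let $\pi$ be a pmf on $\Sigma$. For every predictor there is a source such that $R_{n,P_X}(q,f)\ge\Phi_n(\pi)-2$ for all $n$.
\end{lemma}

The \emph{layered order} with widths $(d_k)$ has sites $(k,i)$ for $k\ge1$ and $1\le i\le d_k$, with $(j,i')\prec(k,i)$ whenever $j<k$. Suppose that $\Gc$ has a realized tree in which every node of depth $k$ has $d_k$ points and all $2^{d_k}$ patterns. Then $\Gc$ carries this order: the first $k-1$ layers of $b$ select a node, and $x_{(k,i)}(b)$ is its $i$-th point.

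\subsection{Classes for Which the Bound is Tight}

Every $\Sigma$ is carried by a class $\Gc_\Sigma=\{g_b:b\in\{0,1\}^\Sigma\}$ on a countable domain. The points are the pairs $(\sigma,\beta)$, where $\beta$ assigns a bit to each predecessor of $\sigma$, and
\[
g_b(\sigma,\beta)=b_\sigma\,\ind\{\beta=b_{\prec\sigma}\}.
\]

\begin{lemma}\label{lem:layered}
If $\Sigma$ is layered, there is a predictor for $\Gc_\Sigma$ such that, for every $P_X$ and $f=(g_b,\theta_0,\theta_1)$,
\[
R_{n,P_X}(q,f)\le\Phi_n(\pi)+7\log n+O(1),\qquad\text{where }\pi_\sigma=P_X\{(\sigma,b_{\prec\sigma})\}.
\]
\end{lemma}

For weights on a layered order, we write $p_k=\sum_i\pi_{(k,i)}$ and $T_k=\sum_{j>k}p_j$. Then $\bar\pi_{(k,i)}=\pi_{(k,i)}+T_k$.

\section{Proof of Theorem~\ref{thm:tri}}\label{sec:pf1}

The three cases are exclusive and exhaustive, because a single function has VC dimension zero.

\emph{Case (i).} Here $D(\Gc)=0$, so by (T1) there is no realized tree of width $1$. Apply Lemma~\ref{lem:unknown} with $d=0$, and then Lemma~\ref{lem:kt}.

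\emph{Case (ii).} The upper bound follows from (T2) and Lemmas~\ref{lem:unknown} and~\ref{lem:kt}. For the lower bound, note that an infinite class has, for every $m$, at least $m+1$ patterns on some $m$ points. Indeed, two of its members agree on any given finite set, and adding a point that separates them creates a new pattern. So a class that is small for exponent $1$ is finite. Since some trace is uncountable, Lemma~\ref{lem:dich} gives a realized tree of exponent $1$. Now apply Lemma~\ref{lem:spread}.

\emph{Case (iii).} For the upper bound, take a countable algebra that generates the Borel sets of $\Xc$. Let $Q$ be a mixture, over the sets $A$ in this algebra, of the KT probabilities of the sequence $v^n\oplus\ind_A(x^n)$. For every source and $\epsilon<1/2$, some $A$ has $P_X(g\ne\ind_A)\le\epsilon$. Then $L_n(Q)\le nH_2(\epsilon)+O(\log n)$, where $H_2$ is the binary entropy. Hence the regret is $o(n)$.

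Statement (a) follows from (T2) and Lemma~\ref{lem:spread}. For (b), put $d_0=1$ and choose integers $d_k\ge2d_{k-1}$ such that
\[
\rho(n)+2\le\tfrac14\sqrt{n/d_{k-1}}\qquad\text{for all }n\ge d_k .
\]
Thin a realized tree of width $\infty$ so that each node of depth $k$ has at least $d_k$ points. Keep $d_k$ of these points, and one child for each pattern on them. This shows that $\Gc$ carries the layered order with widths $(d_k)$.

Choose $\pi$ uniform within layers, with $T_k=1/d_k$. Then $p_k\ge1/(2d_{k-1})$ and $\bar\pi_{(k,i)}\le2/d_k$. By~\eqref{eq:geom}, layer $k$ contributes at least $\min\{n,d_k\}/(8d_{k-1})$ to $\Phi_n(\pi)$. If $k\ge1$ and $d_k\le n<d_{k+1}$, layers $k$ and $k+1$ together give
\[
\Phi_n(\pi)\ge\frac18\Big(\frac{d_k}{d_{k-1}}+\frac n{d_k}\Big)\ge\frac14\sqrt{\frac n{d_{k-1}}}\ge\rho(n)+2 .
\]
Lemma~\ref{lem:fresh} now proves (b).

\emph{Sharpness.} Let $\Sigma$ be layered with $d_k=k$. The layers form a realized tree of width $\infty$ for $\Gc_\Sigma$, so this class is of kind (iii). By Lemma~\ref{lem:layered}, it suffices to show that $\liminf_n\Phi_n(\pi)/\sqrt n=0$ for every $\pi$.

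If some $T_k$ is zero, only finitely many sites have positive weight. Each contributes at most one, so $\Phi_n(\pi)$ is bounded. Otherwise, put
\[
B_K=\sum_{k\le K}\frac{p_k}{T_k},\qquad n_K=\Big\lceil\frac{1+B_K}{T_K}\Big\rceil .
\]
Then $n_K\to\infty$, and~\eqref{eq:geom} gives $\Phi_{n_K}(\pi)\le B_K+n_KT_K\le2n_KT_K$. Hence
\[
\frac{\Phi_{n_K}(\pi)^2}{n_K}\le4n_KT_K^2\le8T_K+4\sum_{k\le K}p_k\frac{T_K}{T_k}.
\]
The right side tends to zero by dominated convergence. \qed

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:unknown}}\label{sec:pf23}

Lemmas~\ref{lem:kt}, \ref{lem:nc} and~\ref{lem:known} show that $\kappa_{\mathrm{nc}}$ and $\kappa_{\mathrm{kn}}$ are at most $1+\alpha$. By (T3) and Lemma~\ref{lem:spread}, each of $\kappa_{\mathrm{nc}}$, $\kappa_{\mathrm{kn}}$ and $\kappa$ is at least $1+\alpha$. This proves Theorem~\ref{thm:exact}.

The bound $\kappa\le1+6D$ follows from (T1) and Lemmas~\ref{lem:unknown} and~\ref{lem:kt}. Now let $1\le d\le D$ be finite. By (T1), $\Gc$ carries the layered order of constant width $d$. For $r>0$, take $\pi_{(k,i)}=r(1+r)^{-k}/d$. Then $T_k=(1+r)^{-k}$ and $\pi_\sigma/\bar\pi_\sigma=r/(d+r)$, so
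\[
\Phi_n(\pi)\ge\frac{dr}{d+r}\sum_{k\ge1}\big(1-e^{-n(1+r)^{-k}}\big)\ge\frac{dr}{d+r}\cdot\frac{\log n}{\log(1+r)}-O(1).
\]
Lemma~\ref{lem:fresh} gives $\kappa\ge\psi(d)$. It remains to construct the two examples.

\emph{The two classes.} Both have the form $\Gc_\Sigma$, with sites $(k,i)$ for $k\ge1$ and $i\in\mathbb Z_d$. The first order is layered. The second is the \emph{cone order}, in which
\[
(j,i')\prec(k,i)\quad\text{if}\quad j<k\ \text{ and }\ i'-i\in\{0,\dots,k-j\}\pmod d .
\]
In both orders each column $\{(k,i):k\ge1\}$ is a chain. Take two distinct points with sites $\sigma\preceq\tau$. If the second has label $1$, then $b_{\prec\tau}$ is determined, and so is the label of the first. A shattered set therefore has at most one point in each column, and the VC dimension is at most $d$. The layers form a realized tree of width $d$. Thus $D=\mathrm{VCdim}=d$.

Next consider a nonzero pattern on $m$ points. Choose a point with label $1$ whose layer $k$ is maximal. This point determines $b$ on the layers up to $k-d$. The whole pattern is then determined by the at most $d^2$ bits in layers $k-d+1,\dots,k$. Hence $\Pi(m)\le1+2^{d^2}m$, and $\alpha\le1$. The classes are uncountable on a countable domain, and a class of density less than $1$ is finite. So $\alpha=1$.

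\emph{The layered order.} Let $\pi$ be as in Lemma~\ref{lem:layered}. For $n\ge2$, put $\delta=1/(n\log n)$ and $r_k=p_k/(T_k+\delta)$. We have $\min\{n,1/u\}\le(1+n\delta)/(u+\delta)$. By~\eqref{eq:geom} and concavity within each layer,
\[
\frac{\Phi_n(\pi)}{1+n\delta}\le\sum_{k,i}\frac{\pi_{(k,i)}}{\pi_{(k,i)}+T_k+\delta}\le\sum_k\frac{dr_k}{d+r_k}\le\psi(d)\sum_k\log\frac{T_{k-1}+\delta}{T_k+\delta}\le\psi(d)\log\Big(1+\frac1\delta\Big).
\]
Thus $\Phi_n(\pi)\le(\psi(d)+o(1))\log n$, and $\kappa\le\psi(d)+7$.

\emph{The cone order.} Take $\pi_{(k,i)}=2^{-k}/d$. A site in layer $k$ precedes at most $j+1$ sites in layer $k+j$. Hence $\bar\pi_\sigma\le\pi_\sigma\sum_{j\ge0}(j+1)2^{-j}=4\pi_\sigma$, and
\[
\Phi_n(\pi)\ge\frac14\sum_\sigma\big(1-e^{-n\pi_\sigma}\big)\ge\frac d4\log n-O(1).
\]
Lemma~\ref{lem:fresh} gives $\kappa\ge d/4$. \qed

\section{Proof of Theorem~\ref{thm:prior}}\label{sec:pf4}

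If $\Gc$ is countable, give each function positive mass, give the biases independent $\mathrm{Beta}(\frac12,\frac12)$ priors, and apply Lemma~\ref{lem:kt}.

Now let $\Gc$ be an uncountable VC class with a given prior. Let $\Delta(x,x')$ be the prior probability that $g_\omega(x)\ne g_\omega(x')$. The dual of a VC class is a VC class~\cite{Assouad}, and a VC class is totally bounded in $L^1$ of any probability measure~\cite{Dudley}. So $\Xc$ is totally bounded in the pseudometric $\Delta$.

Call $g$ \emph{tame} if, for some integer $j\ge1$, $\Delta(x,x')<1/j$ implies $g(x)=g(x')$. For a given $j$, such a function is determined by its values on a fixed finite net. Only countably many functions are therefore tame. Fix $g\in\Gc$ that is not tame.

Choose $n_k\to\infty$ with $2^{-k}n_k-2\sqrt{n_k}-1\ge\rho(n_k)$. Then choose points with $g(x_k)\ne g(x_k')$ and $\Delta(x_k,x_k')\le2^{-n_k}$. Let
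\[
P_X=\sum_{k\ge1}2^{-k-1}(\delta_{x_k}+\delta_{x_k'}),\qquad f=(g,0,1).
\]
At time $n=n_k$, let $N$ be the smaller of the numbers of occurrences of $x_k$ and of $x_k'$. Each count has standard deviation at most $\sqrt n/2$, so $\E N\ge2^{-k-1}n-\sqrt n$. A hypothesis that gives the two points the same state has likelihood at most $4^{-N}$. All other hypotheses have total prior mass at most $2^{-n}\le4^{-N}$. The regret is therefore at least $2\E N-1\ge\rho(n)$. \qed

\section{Discussion}

On a fixed source, the VC dimension is not what governs the regret. Whether any rate exists depends only on the restrictions of $\Gc$ to countable sets, and the answer is the same whether or not the predictor knows $P_X$ or sees the side information in advance. Such information does affect the coefficient of $\log n$. With it, the coefficient is set by the density $\alpha$. Without it, the coefficient is set by the dimension $D$, up to a logarithmic factor.

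We have not found the exact value of $\kappa$. The examples of Section~\ref{sec:pf23} suggest that it depends on how quickly rare side information reveals the states of more common points. Our general predictor is defined through a transfinite rank, and we make no claim that it is computable. It would also be interesting to extend the classification to dependent side information and to general classes of conditional distributions.

\appendix

\section{Skipped Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:kt}}

If $Q$ is causal, summing over $y_n$ and then over $v_n$ gives $\sum_{y_n}q(y^n\mid x^n)=q(y^{n-1}\mid x^{n-1})$. So $q$ is causal.

On any binary string of length $m\ge1$, the KT assignment loses at most $\frac12\log m+1$ bits against any Bernoulli law~\cite{WST}. Applying this to the two states gives
\begin{equation}\label{eq:kt}
\log\frac{p_f(y^n\mid x^n)}{q_\KT(y^n\mid g(x^n))}\le\log n+2 .
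\end{equation}
Keeping only the term $v^n=g(x^n)$ in $q$ proves the regret bound.

The KT probability of a string does not depend on the order of its symbols. Deleting a symbol cannot decrease it. Adding a symbol to a string of length less than $n$ multiplies it by at least $1/(2n)$. This proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}

Let $C_t\subseteq\{0,1\}^t$ consist of the labelings of $x^t$ that form a sample in $\Hc$. Call $I\subseteq\{1,\dots,t\}$ a \emph{cube at} $v$ if flipping $v$ on any subset of $I$ gives an element of $C_t$. Let $W_t(v)$ be the number of cubes at $v$, which is zero if $v\notin C_t$. Define $Q_\Hc(v_t\mid x^t,v^{t-1})$ to be proportional to $W_t(v^t)$, and to be $1/2$ if both weights vanish.

Let $v=g(X^t)$, and let $v'$ be $v$ with its last bit flipped. Write $W_t=W_t(v)$, $W_t'=W_t(v')$ and $W_0=1$. Almost surely $W_t\ge1$. Let $\Ic$ and $\Ic'$ be the sets of cubes at $v$ and at $v'$ that do not contain $t$, and let $N_t=|\Ic\cap\Ic'|$. Exactly $N_t$ cubes at $v$ contain $t$, and the same holds at $v'$. By heredity, every member of $\Ic\cup\Ic'$ is a cube at $v^{t-1}$ in $C_{t-1}$. Therefore
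\[
W_t+W_t'=|\Ic\cup\Ic'|+3N_t\le W_{t-1}+3N_t,\qquad W_t=|\Ic|+N_t\le2W_{t-1}.
\]
It follows that
\[
\frac1{Q_\Hc(v_t\mid X^t,v^{t-1})}=\frac{W_t+W_t'}{W_t}\le\frac{W_{t-1}}{W_t}\Big(1+\frac{6N_t}{W_t}\Big).
\]
By heredity and the bound on the VC dimension, every cube has at most $d$ elements. Exchangeability of $X^t$ then gives $\E[N_t/W_t]\le d/t$. Take logarithms, sum over $t$, and use $W_n\ge1$. The expected loss is at most $6d(1+\ln n)$ nats. \qed

\subsection{A Rank for Classes Without Realized Trees}\label{app:rank}

We use three standard facts from descriptive set theory~\cite{Kechris}.
\begin{itemize}
\item A Borel subset of a Polish space is clopen in some finer Polish topology with the same Borel sets (Theorem 13.1).
\item Analytic sets are universally measurable. They are closed under countable unions, countable intersections, and Borel images and preimages.
\item A well-founded analytic relation on a standard Borel space has countable rank (the Kunen--Martin theorem, Theorem 31.1).
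\end{itemize}
The last fact is used as in~\cite{BHMHY}. The tags introduced next are a form of the unfolding technique for games on analytic sets~\cite[Section 21]{Kechris}. They force infinite branches to be realized.

\paragraph{Tags.} Refine the topology of $\Omega\times\Xc$ so that $(\omega,x)\mapsto g_\omega(x)$ is continuous, and fix a complete metric for the refined topology. For each $j\ge1$, partition the space into countably many Borel sets of diameter at most $1/j$. Let $c_j(\omega,x)\in\N$ be the index of the set that contains $(\omega,x)$. Put $c_0(\omega,x)=g_\omega(x)$.

These tags have the following \emph{limit property}. Suppose that, for each $j$, the sequence $c_j(\omega_i,x)$ is eventually constant in $i$. Then $(\omega_i,x)$ is Cauchy. It converges in the refined topology, and hence also in the product topology. So $\omega_i$ converges to some $\omega$, and $g_\omega(x)=\lim_ig_{\omega_i}(x)$.

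For a finite set $U\subseteq\Xc$, write $\omega\sim_{U,k}\omega'$ if $c_j(\omega,x)=c_j(\omega',x)$ for all $x\in U$ and $0\le j\le k$. This equivalence relation has countably many classes.

\paragraph{The sets $A_\xi$.} Fix a type. For each countable ordinal $\xi$ we define a set $A_\xi$ of triples $(\omega,U,k)$, with $U$ finite and $k\ge1$. The set $A_0$ contains all triples, and at limit ordinals we take intersections. A triple $(\omega,U,k)$ belongs to $A_{\xi+1}$ if there are a split $(S,V)$, admissible at depth $k$, and parameters $(\omega_v)_{v\in V}$ such that
\begin{equation}\label{eq:step}
\omega_v\sim_{U,k}\omega,\qquad g_{\omega_v}|_S=v,\qquad(\omega_v,U\cup S,k+1)\in A_\xi\qquad\text{for all }v\in V .
\end{equation}
Transfinite induction gives three properties. The sets $A_\xi$ decrease with $\xi$. They are analytic when finite sets are coded by tuples. Finally, they are \emph{monotone}: if $(\omega,U,k)\in A_\xi$, $U'\subseteq U$ and $k'\le k$, then $(\omega,U',k')\in A_\xi$. At a successor stage, the same split and the same parameters prove this last claim.

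\paragraph{Claim.} If $\Gc$ has no realized tree of the given type, then $A_\xi=\emptyset$ for some countable $\xi$.

\medskip
For a node $\nu$ of a tree, let $(S_\nu,V_\nu)$ be its split, and let $U_\nu$ be the union of the point sets at its strict ancestors. Call a tree of the given type \emph{witnessed} if every node also carries a parameter $\omega_\nu$, subject to the following rule. If $\nu$ has depth $k$ and $\nu'$ is its child for the pattern $v$, then
\[
\omega_{\nu'}\sim_{U_\nu,k}\omega_\nu\qquad\text{and}\qquad g_{\omega_{\nu'}}|_{S_\nu}=v .
\]

A witnessed tree is realized. To see this, let $\omega_1,\omega_2,\dots$ be the parameters along a branch $(S_k,v_k)_{k\ge1}$, and let $x\in S_k$. The tag $c_j(\omega_i,x)$ is constant for $i\ge\max\{j,k+1\}$, and $c_0(\omega_{k+1},x)=v_k(x)$. By the limit property, $\omega=\lim_i\omega_i$ exists and $g_\omega(x)=v_k(x)$. The limit does not depend on $x$, so $g_\omega$ realizes the branch.

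Now consider finite witnessed trees in which all leaves have the same depth and carry a parameter but no split. Each is described by finitely many points, parameters and integers, so these trees form a standard Borel space. Extension by one level is a Borel relation on this space. It is well-founded, since an infinite chain of extensions would give a realized tree. Its rank is therefore countable.

Suppose that every leaf $\nu$ of a finite witnessed tree, at depth $k$, satisfies $(\omega_\nu,U_\nu,k)\in A_\xi$. Then the tree has rank at least $\xi$ in the extension relation. This follows by induction on $\xi$, using~\eqref{eq:step} to extend all leaves at a successor stage. If $A_\xi\ne\emptyset$, monotonicity gives $(\omega,\emptyset,1)\in A_\xi$ for some $\omega$, so some one-node tree has rank at least $\xi$. This cannot hold for all countable $\xi$, which proves the claim.

\medskip
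Under the hypothesis of the claim, define $\rk(\omega,U,k)$ to be the largest $\xi$ with $(\omega,U,k)\in A_\xi$. It exists because limit stages are intersections. The rank takes countably many values and is universally measurable.

\subsection{Proof of Lemma~\ref{lem:dich}}

Suppose there is no realized tree, and let $\Xc_0\subseteq\Xc$ be countable. For each $\omega$, choose a finite $U\subseteq\Xc_0$ and an integer $k$ that minimize $\xi=\rk(\omega,U,k)$. Group the parameters according to $(U,k,\xi)$ and their class under $\sim_{U,k}$. There are countably many groups.

Each group is $k$-small on $\Xc_0$. Otherwise there are a split $(S,V)$ admissible at depth $k$, with $S\subseteq\Xc_0$, and members $\omega_v$ of the group with $g_{\omega_v}|_S=v$. By minimality, $(\omega_v,U\cup S,k+1)\in A_\xi$ for all $v$. Then~\eqref{eq:step} gives $(\omega,U,k)\in A_{\xi+1}$ for every member $\omega$ of the group, a contradiction.

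Conversely, suppose there is a realized tree, and let $\Xc_0$ be the countable set of its points. Write the trace on $\Xc_0$ as a countable union of classes. Every branch is realized in one of them, and the space of branches is compact. By the Baire category theorem, the branches realized by one of the classes are dense among the branches through some node. This class realizes every pattern of every split below that node. These splits occur at all large depths, so the class is not small. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

An index is a tuple $h=(\xi,k,\ell,\mathbf c)$, where $\xi$ is a value of the rank, $k,\ell\ge1$, and $\mathbf c=(\mathbf c_{ij})_{1\le i\le\ell,\,0\le j\le k}$ is an array of integers. For $z\in\Xc^\ell$, let $\Hc_h(z)$ consist of the samples $(S,v)$ for which some $\omega'$ satisfies
\[
c_j(\omega',z_i)=\mathbf c_{ij}\ \text{ for all }i,j,\qquad g_{\omega'}|_S=v,\qquad(\omega',z\cup S,k+1)\in A_\xi .
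\]
This condition is analytic. The family is hereditary because $A_\xi$ is monotone.

Fix $P_X$ and $g=g_\omega$. Let $\xi$ be the least ordinal such that $P_X^\ell\{z:\rk(\omega,z,k)=\xi\}>0$ for some $k,\ell\ge1$. Fix such $k$ and $\ell$. There are countably many arrays, so for some $\mathbf c$ the set
\[
Z=\{z:\rk(\omega,z,k)=\xi\text{ and }c_j(\omega,z_i)=\mathbf c_{ij}\text{ for all }i,j\}
\]
has positive probability. Put $h=(\xi,k,\ell,\mathbf c)$.

Let $z\in Z$. If $\Hc_h(z)$ contained all samples of a split admissible at depth $k$, their witnesses $\omega'$ would satisfy~\eqref{eq:step} with $U=z$. This would give $\rk(\omega,z,k)>\xi$. So $\Hc_h(z)$ is $k$-small.

Each of the countably many ranks below $\xi$ has probability zero. Hence, for every $n$, we have $(\omega,z\cup x^n,k+1)\in A_\xi$ for $P_X^{\ell+n}$-almost every $(z,x^n)$. By Fubini's theorem, after removing a null set from $Z$, this holds for every $z\in Z$, every $n$ and almost every $x^n$. Taking $\omega'=\omega$ shows that $\Hc_h(z)$ supports $(P_X,g)$. \qed

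\section{Skipped Proofs from Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:unknown}}

Fix a source, and take $h$ and $Z$ from Lemma~\ref{lem:local}. Let $J^*$ be the index of the first block of $\ell_h$ points that lies in $Z$. It is geometric, so it has finite mean. Given $J^*$ and the first $J^*$ blocks, the remaining points are i.i.d.\ with law $P_X$. Keep only the term $(h,J^*)$ in~\eqref{eq:mix}, and apply Lemma~\ref{lem:cube} conditionally. This gives
\[
L_n(Q^*)\le\log\frac1{w_h}+(\ell_h+1)\E J^*+6d'\log(en),
\]
where $d'$ bounds the VC dimension of a $k_h$-small hereditary family. We may take $d'=d$ for width $d+1$, and $d'=k_h-1$ for width $\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:nc}}

By (T3), Lemma~\ref{lem:local} applies with exponent $a$. Use~\eqref{eq:mix} again, with one change. After the first $J\ell_h$ rounds, $Q_{h,J}$ is uniform over those labelings of the remaining points that belong to $\Hc_h(z)$. If there are none, it is arbitrary. For $z\in Z$ there are at most $\max\{2^{k_h},n^a\}$ such labelings, and the true labeling is almost surely among them. The preceding proof then gives $L_n\le a\log n+O(1)$. \qed

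\subsection{Proof of Lemma~\ref{lem:known}}

Apply Lemma~\ref{lem:local} with exponent $a$. Let $\Gc_{h,N}$ consist of the functions $g$ for which its conclusion holds with index $h$ and a set $Z$ of probability at least $1/N$. These countably many classes cover $\Gc$.

We bound their packing numbers by Dudley's sampling argument~\cite{Dudley}. Take $M\ge2$ functions in $\Gc_{h,N}$ at pairwise $L^1(P_X)$ distance at least $\epsilon$. Some $z$ lies in the sets $Z$ of at least $M/N$ of them. Draw $m=\lceil2\ln M/\epsilon\rceil$ points from $P_X$. With probability at least $1/2$, all $M$ functions label these points differently. Almost surely, the labelings by the selected functions lie in the $k_h$-small family $\Hc_h(z)$. Hence
\[
M/N\le\max\big\{2^{k_h},\lceil2\ln M/\epsilon\rceil^a\big\},
\]
which implies $M\le\epsilon^{-a-o(1)}$. A maximal packing is a cover.

For each $(h,N)$ and $j\ge1$, fix such a cover at scale $2^{-j}$. Define a prior that picks a nonempty class $\Gc_{h,N}$, each with positive probability, picks $j$ with probability $1/(j(j+1))$, and picks a uniform element $g'$ of the cover. Mix $q_\KT(y^n\mid g'(x^n))$ over this prior.

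Given $g$ and $n\ge2$, take $j=\lceil\log(n\log n)\rceil$ and an element $g'$ within $2^{-j}$ of $g$. Its prior mass is at least $n^{-a-o(1)}$. The expected number of rounds with $g'(X_i)\ne g(X_i)$ is at most $1/\log n$. By Lemma~\ref{lem:kt}, replacing $g'$ by $g$ in $q_\KT$ costs $O(1)$ in expectation. Inequality~\eqref{eq:kt} completes the proof. \qed

\section{Skipped Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:spread}}

We treat $a=0$ at the end. In the other cases, some node has at least three patterns, so one of its patterns is nonconstant. Pass to the subtree below this pattern. There are now points $x_0,x_1$ such that every branch has a realizer $g$ with $g(x_0)=0$ and $g(x_1)=1$. We use only these realizers.

Thin the tree one level at a time. Once the nodes of depth less than $k$ are chosen, the number $N_k$ of nodes of depth $k$ is fixed. Put $\lambda_k=2^{-k-1}/N_k$. We can then choose each node $\nu$ of depth $k$ so that $m=|S_\nu|$ is as large as we wish in terms of $k$ and $\lambda_k$. Let
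\[
P_X=\tfrac14\delta_{x_0}+\tfrac14\delta_{x_1}+\sum_{k\ge1}\ \sum_{\nu\text{ of depth }k}\lambda_k\,\mathrm{Uniform}(S_\nu).
\]

Fix an informed predictor, and let $\mu_n=P_X^n\times q_n$ be the joint law that it defines. The regret is the relative entropy of the source law with respect to $\mu_n$. By data processing, every event $E$ satisfies
\begin{equation}\label{eq:dp}
R_{n,P_X}(q,f)\ge\mathbb P_f(E)\log\frac1{\mu_n(E)}-1 .
\end{equation}

Draw a branch by choosing children uniformly, and draw $\theta=(\theta_0,\theta_1)$ independently from a law given below. To each node $\nu$ we will attach a horizon $n=n_\nu$, a number $\epsilon_\nu$, and events $E(\nu,v,\theta)$ for $v\in V_\nu$. Every fixed $(x^n,y^n)$ will lie in $E(\nu,v,\theta)$ with probability at most $\epsilon_\nu$ over the choice of $(v,\theta)$. Then $\mu_n(E(\nu,v,\theta))$ has mean at most $\epsilon_\nu$. By Markov's inequality and the Borel--Cantelli lemma, there are a branch and a value of $\theta$ such that
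\begin{equation}\label{eq:bc}
\mu_{n_\nu}(E(\nu,v,\theta))\le k^2\epsilon_\nu
\end{equation}
for all large $k$, where $\nu$ and $v$ are the node and the pattern of the branch at depth $k$. Let $g$ realize this branch, and put $f=(g,\theta_0,\theta_1)$.

\emph{Part 1.} Let $\theta$ be uniform on $[0,\frac14]\times[\frac34,1]$. Choose the nodes so that $\log m\ge1/\lambda_k$, and put $n=\lceil m\log^3m\rceil$. Estimate the state of each $x\in S_\nu$ by a majority vote over the outcomes observed at $x$. Estimate the biases by
\[
\hat\theta_l=\frac{|\{i\le n:X_i=x_l,\ Y_i=1\}|}{nP_X\{x_l\}},\qquad l=0,1 .
\]
Let $E(\nu,v,\theta)$ be the event that the votes return $v$ and that $|\hat\theta_l-\theta_l|\le k/\sqrt n$ for both $l$. Since $|V_\nu|\ge m^a$, we may take $\epsilon_\nu=64k^2/(nm^a)$.

A point $x\in S_\nu$ has mass $p\ge1/(m\log m)$. Let $\zeta_i$ be $1$ if $X_i=x$ and $Y_i=g(x)$, let it be $-1$ if $X_i=x$ and $Y_i\ne g(x)$, and let it be $0$ otherwise. Then $\E2^{-\zeta_i}\le1-p/8$, so the vote at $x$ fails with probability at most $e^{-np/8}$. Also, $\hat\theta_l$ is unbiased and has variance at most $4/n$. Therefore
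\[
\mathbb P_f(E(\nu,v,\theta))\ge1-me^{-(\log^2m)/8}-8/k^2,
\]
which tends to one with $k$. Along the branch, $\log m\sim\log n$ and $\log k=o(\log n)$. By~\eqref{eq:dp} and~\eqref{eq:bc}, the regret at these horizons is at least $(1+a-o(1))\log n$.

\emph{Part 2.} Let $\theta=(0,1)$ and $n=m$. Let $E(\nu,v,\theta)$ be the event that at least $\lambda_km/4$ distinct points of $S_\nu$ are observed, and that $Y_i=v(X_i)$ whenever $X_i\in S_\nu$. We may take $\epsilon_\nu=2^{-\lambda_km/4}$.

The number of distinct observed points of $S_\nu$ has mean at least $m(1-e^{-\lambda_k})\ge\lambda_km/2$. It is a sum of pairwise negatively correlated indicators, so its variance is at most its mean. Thus $\mathbb P_f(E(\nu,v,\theta))\ge1/2$ once $\lambda_km\ge16$. For all large $k$, the regret at time $m$ is then at least $\lambda_km/8-\log k-1$. Since $\rho(m)=o(m)$, the nodes can be chosen so large that this exceeds $\rho(m)$.

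\emph{The case $a=0$.} Fix a nonconstant $g$, and let $P_X$ be uniform on two points with $g(x_0)=0$ and $g(x_1)=1$. Repeat Part 1 without the tree and the votes, taking $n=2^k$ and $\epsilon=64k^2/n$. \qed

\subsection{Proof of Lemma~\ref{lem:fresh}}

Let $b$ consist of independent fair bits. Independently, draw $\sigma_1,\sigma_2,\dots$ i.i.d.\ from $\pi$. Put $X_t=x_{\sigma_t}(b)$ and $Y_t=b_{\sigma_t}$. Given $b$, these pairs come from a source with $(\theta_0,\theta_1)=(0,1)$, on which the regret equals the expected loss.

Call round $t$ \emph{fresh} if no $s<t$ has $\sigma_s\succeq\sigma_t$. The number $F_n$ of fresh rounds up to time $n$ is independent of $b$, and $\E F_n=\Phi_n(\pi)$. Condition on the sequence of sites. At a fresh round, $(X^t,Y^{t-1})$ is a function of bits other than $b_{\sigma_t}$, so $Y_t$ is a fair bit independent of it. Hence
\[
M_n=\prod_{t\le n,\ t\text{ fresh}}2q(Y_t\mid X^t,Y^{t-1})
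\]
is a nonnegative martingale with $M_0=1$. The maximal inequality gives $\mathbb P(\sup_n\log M_n\ge u)\le2^{-u}$, so $\E\sup_n\log M_n\le\log e<2$. Choose $b$ with $\E[\sup_n\log M_n\mid b]\le2$. The loss up to time $n$ is at least $F_n-\log M_n$. For this $b$, the regret is therefore at least $\Phi_n(\pi)-2$ for every $n$. \qed

\subsection{Proof of Lemma~\ref{lem:layered}}

Let $e_b(\sigma,\beta)=\ind\{\beta=b_{\prec\sigma}\}$, and call a point \emph{active} if $e_b$ equals $1$ there. The class $\{e_b\}$ has VC dimension at most one. Indeed, if a point is active, it determines the value of $e_b$ at every point in the same layer or an earlier one.

We code the pairs $(e_b(X_t),g_b(X_t))$ sequentially. The first component is coded by Lemma~\ref{lem:cube}, at expected total cost at most $6\log(en)$. For the second component, let $\sigma$ be the site of $X_t$.
\begin{itemize}
\item If $X_t$ is not active, its state is $0$.
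\item If $X_t$ is active and an earlier active point had a site $\tau\succeq\sigma$, then the first such point determines $b_\sigma$. It does so through its state if $\tau=\sigma$, and through its component $\beta$ otherwise.
\item In the remaining rounds we assign probability $1/2$ to each state.
\end{itemize}
Only the last case has a cost. The probability that it occurs at time $t$ with site $\sigma$ is $\pi_\sigma(1-\bar\pi_\sigma)^{t-1}$, so its expected total cost is $\Phi_n(\pi)$.

Summing the joint assignment over the first components gives a causal $Q$ with $L_n(Q)\le6\log(en)+\Phi_n(\pi)$. Lemma~\ref{lem:kt} completes the proof. \qed

\end{document}
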